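# Boundary Bias of Twicing in Nonparametric Regression: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jo (1997) stated that twicing reduces the boundary bias of the Nadaraya-Watson and local linear estimators to orders $h^2$ and $h^4$. These statements are false. Unless the relevant derivative of the regression function vanishes, the orders remain $h$ and $h^2$: the first for every symmetric kernel, the second for the uniform kernel and all kernels close to it. One short argument gives the correct conditional mean squared error of both estimators. It assumes a nonnegative, compactly supported kernel of bounded variation, a smooth regression function, and a design density that is continuous and positive at the boundary. For a smooth design density, we also prove that Jo's formulas hold when the kernel is one-sided in both passes and the twicing kernel is integrated over its whole support.

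## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\ge0$ has density $f$ and

$$E(Y\mid X)=m(X),\qquad \operatorname{Var}(Y\mid X)=\sigma^2 .$$

Write $\widehat m(x)$ for the local polynomial estimator of degree $p$ with kernel weights $K((X_i-x)/h)$, and put $q=p+1$. The cases $p=0$ and $p=1$ are the Nadaraya-Watson and local linear estimators. Twicing (Tukey, 1977) consists of three steps.

Step 1: Form the residuals $r_i=Y_i-\widehat m(X_i)$.

Step 2: Smooth the pairs $(X_i,r_i)$ with the same $p$, $K$ and $h$, obtaining $\widehat r$.

Step 3: Set $\widetilde m=\widehat m+\widehat r$.

Let $K_{(p)}$ be the equivalent kernel of $\widehat m(0)$, let $K^*_{(p)}=2K_{(p)}-K_{(p)}*K_{(p)}$, and let $\gamma_l(g)=\int_0^1u^lg(u)\,du$. Theorems 1 and 2 of Jo (1997) assert, for $p=0$ and $p=1$ respectively, that

$$\operatorname{MSE}(\widetilde m(0))=\Big\{\frac{h^{2q}}{(2q)!}m^{(2q)}(0)\gamma_{2q}(K^*_{(p)})+o(h^{2q})\Big\}^2+\frac{\sigma^2\gamma_0((K^*_{(p)})^2)}{nhf(0)}+o\Big(\frac1{nh}\Big).\tag{1.1}$$

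**Formula (1.1) is false for the estimator as defined, so it cannot be proved at its stated strength.** Near the boundary, the leading bias of $\widehat m(x)$ is $h^q$ times a function of $x/h$. This function varies by a fixed amount across one window, so a second smoothing need not remove it. The derivation of Jo's equation (2.6) expands it as a smooth function of $x$ not depending on $h$, and his second proof repeats that step.

The twicing kernel is due to Stuetzle and Mittal (1979). The operator form of the bias used below is familiar from $L_2$ boosting (Bühlmann and Yu, 2003). Park, Lee and Ha (2009) treat the iterated Nadaraya-Watson smoother at interior points, and we borrow their device of splitting the first-pass bias into a smooth function and a small random error. The closest boundary result is that of Cavaliere, Gonçalves, Nielsen and Zanelli (2025), whose local polynomial bootstrap correction is algebraically the same as twicing. For odd $p$ they show that, at a boundary point, it reproduces the leading bias only up to a factor. For odd $p$ at the endpoint, the phenomenon in our Theorem 1 is therefore theirs.

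In this paper, Theorem 1 gives the correct expansion at all points $\alpha h$, and its Corollary disproves (1.1). Theorem 2 proves (1.1), with the integrals taken over $[0,2]$, for one-sided kernels. The proofs use only polynomial reproduction, Taylor's formula and one bound on the empirical distribution of the design. They treat all degrees together and need no term-by-term expansion of the weights.

## 2. Asymptotic boundary MSE of the twicing estimator

Bias, variance and MSE are conditional on $X_1,\dots,X_n$. Jo refers to Kim and Park (1996) for regularity conditions. We have not seen that list, and work under the following.

(A1) $K\ge0$ has bounded variation, vanishes outside $[-1,1]$, and $\int_0^1K>0$.

(A2) On some interval $[0,\delta]$, $f$ is continuous and $m$ is $C^q$. Also $f(0)>0$.

(A3) $h\to0$ and $nh\to\infty$.

Put $z(u)=(1,u,\dots,u^p)^T$ and $e=(1,0,\dots,0)^T$. For $s,t\ge0$ define

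$$M(t)=\int_{-t}^1z(u)z(u)^TK(u)\,du,\qquad L(t,s)=e^TM(t)^{-1}z(s-t)K(s-t),$$

$$b(t)=\int_0^\infty L(t,s)(s-t)^q\,ds=e^TM(t)^{-1}\int_{-t}^1z(u)u^qK(u)\,du .$$

Here $L(t,\cdot)$ is the usual equivalent kernel at $th$ (Fan and Gijbels, 1996). In particular $K_{(p)}=L(0,\cdot)$, extended by zero to the negative axis.

Since $M$ is Lipschitz and $M(t)\ge M(0)>0$, both $M^{-1}$ and $b$ are bounded and Lipschitz. Hence $L$ is bounded, and has bounded variation in each variable uniformly in the other.

**Theorem 1.** *Assume* (A1)–(A3), *fix $\alpha\ge0$, and let*

$$c(\alpha)=b(\alpha)-\int_0^\infty L(\alpha,t)b(t)\,dt,\qquad T_\alpha(s)=2L(\alpha,s)-\int_0^\infty L(\alpha,t)L(t,s)\,dt .$$

*Then*

$$\operatorname{MSE}(\widetilde m(\alpha h))=\Big\{\frac{h^q}{q!}m^{(q)}(0)\,c(\alpha)+o_p(h^q)\Big\}^2+\frac{\sigma^2}{nhf(0)}\int_0^\infty T_\alpha^2+o_p\Big(\frac1{nh}\Big),$$

*where the expression in braces is the bias.*

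**Proof.** Let $I=[0,\alpha+1]$, $J=[0,\alpha+2]$ and $N=nhf(0)$. Let $\nu_n$ put mass $1/N$ at each $t_i=X_i/h$. Uniformly over functions $g$ whose supremum norm and variation on $J$ are bounded by a given constant,

$$\int_Jg\,d\nu_n=\int_Jg(s)\frac{f(hs)}{f(0)}\,ds+O_p(N^{-1/2})=\int_Jg(s)\,ds+o_p(1).\tag{2.1}$$

To see this, note that the number $k$ of points $t_i$ in $J$ is binomial with mean $O(N)$, so $k-Ek=O_p(N^{1/2})$. Given $k$, these points are independent with a common distribution function $G$. Their empirical distribution function $G_k$ satisfies

$$P\big(k^{1/2}\sup|G_k-G|>y\mid k\big)\le Ce^{-2y^2}$$

with an absolute constant $C$ (Dvoretzky, Kiefer and Wolfowitz, 1956). Thus $\sup|kG_k-(Ek)G|=O_p(N^{1/2})$. Dividing by $N$ gives the first equality in (2.1), uniformly for indicators of intervals. A monotone function is a constant plus a mixture of such indicators, with total mass equal to its variation, and $g$ is a difference of monotone functions. This proves the first equality. The second follows from the continuity of $f$.

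Let $Sg(x)$ be the local polynomial fit at $x$ to the data $(X_i,g(X_i))$. The normal equations give

$$Sg(ht)=\int L_n(t,s)g(hs)\,\nu_n(ds),\qquad L_n(t,s)=e^TM_n(t)^{-1}z(s-t)K(s-t),$$

where $M_n(t)=\int z(s-t)z(s-t)^TK(s-t)\,\nu_n(ds)$. By (2.1), $M_n\to M$ uniformly on $I$ in probability. So all the fits needed exist with probability tending to one, and

$$\sup_{I\times J}|L_n-L|=o_p(1),\qquad \sup_{t\in I}\int|L_n(t,s)|\,\nu_n(ds)=O_p(1).\tag{2.2}$$

Put $Dg=Sg-g$. This operator annihilates polynomials of degree at most $p$. Suppose that $g_n$ are $C^q$ functions with $\sup_{hJ}|g_n^{(q)}-\lambda|\to0$ for a constant $\lambda$. Subtracting from $g_n$ its Taylor polynomial of degree $p$ at $ht$, and then using (2.2) and (2.1), we get

$$Dg_n(ht)=h^q\int L_n(t,s)(s-t)^q\Big\{\frac\lambda{q!}+o(1)\Big\}\nu_n(ds)=h^q\Big\{\frac{\lambda\,b(t)}{q!}+o_p(1)\Big\}\tag{2.3}$$

uniformly in $t\in I$.

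(i) Bias

The conditional mean of $\widetilde m$ is $Sm+S(m-Sm)$, so its bias is

$$-D^2m=Dm-S(Dm).\tag{2.4}$$

By (2.3), $Dm(ht)=h^q\{m^{(q)}(0)b(t)/q!+o_p(1)\}$ uniformly on $I$. By (2.2) and (2.1), applying $S$ at $\alpha h$ replaces $b(t)$ in this expression by $\int L(\alpha,t)b(t)\,dt$. Substitution in (2.4) gives the stated bias.

(ii) Variance

We have $\widetilde m(\alpha h)=N^{-1}\sum_iT_n(t_i)Y_i$, where

$$T_n(s)=2L_n(\alpha,s)-\int L_n(\alpha,t)L_n(t,s)\,\nu_n(dt)$$

vanishes outside $J$. By (2.2), and by (2.1) applied to the functions $t\mapsto L(\alpha,t)L(t,s)$, we obtain $\sup_J|T_n-T_\alpha|=o_p(1)$. As $T_\alpha$ has bounded variation, (2.1) shows that the variance is

$$\frac{\sigma^2}N\int T_n^2\,d\nu_n=\frac{\sigma^2}{N}\Big\{\int_0^\infty T_\alpha^2+o_p(1)\Big\}.\qquad\square$$

**Corollary.** *Let $K$ be a symmetric density satisfying* (A1).

(a) *If $p=0$, then $c(0)>0$.*

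(b) *If $p=1$, then $c(0)=-1/36$ for the uniform kernel on $[-1,1]$, and $c(0)<0$ for every $K$ sufficiently close to it in $L^1$.*

*In these cases* (1.1) *fails whenever* (A2) *and* (A3) *hold, $m^{(q)}(0)\ne0$ and $nh^{2q+1}\to\infty$.*

**Proof.** (a) By symmetry, for $0\le t\le1$,

$$b(t)=\frac{\int_t^1uK(u)\,du}{\int_0^1K+\int_0^tK}.$$

Hence $b(t)<b(0)$ whenever $\int_0^tK>0$. This holds almost everywhere with respect to the probability density $L(0,\cdot)=K/\int_0^1K$ on $[0,1]$. Therefore $c(0)=\int_0^1L(0,t)\{b(0)-b(t)\}\,dt>0$.

(b) For the uniform kernel and $0\le t\le1$, $b(t)$ is the intercept of the least squares line for $u^2$ on $[-t,1]$. That line is $u^2-\{u-(1-t)/2\}^2+(1+t)^2/12$, so

$$b(t)=\frac{-1+4t-t^2}{6}.$$

Also $L(0,t)=4-6t$ on $[0,1]$, whose moments of orders $0,1,2$ are $1,0,-1/6$. Thus $c(0)=-1/6+5/36=-1/36$. If a sequence of kernels converges to the uniform kernel in $L^1$, then $M^{-1}$ and $b$ converge uniformly and $L(0,\cdot)$ converges in $L^1$. So $c(0)$ converges as well.

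Finally, if $nh^{2q+1}\to\infty$, Theorem 1 gives

$$h^{-2q}\operatorname{MSE}(\widetilde m(0))\to\{m^{(q)}(0)c(0)/q!\}^2>0$$

in probability. Formula (1.1) would make this limit zero, whatever values its kernel constants have. $\square$

These counterexamples include infinitely differentiable unimodal kernels, uniform design, polynomial $m$, and the bandwidth $h=n^{-1/(4q+1)}$ suggested by (1.1) itself. They also refute (1.1) read as an unconditional statement, since the unconditional MSE is the expectation of the conditional one.

The variance constant in (1.1) is incorrect too. For $p=0$ and the uniform kernel, $L(t,s)=(1+t)^{-1}$ for $0\le s\le1+t$ and $t\le1$. So $T_0(s)$ equals $2-\log2$ on $[0,1]$ and $-\log(2/s)$ on $(1,2]$, which gives $\int T_0^2=6-6\log2\approx1.84$. The integral of $(K^*_{(0)})^2$ is $7/3$ over $[0,1]$ and $8/3$ over $[0,2]$.

Jo's calculation becomes valid when the window has the same shape at every design point. This can be arranged by using $K1_{[0,1]}$ in both passes, which changes the residuals but leaves $\widehat m(0)$ and $K_{(p)}$ as they were. The twicing kernel $K^*_{(p)}$ is supported on $[0,2]$, so we write $\mu_l(g)=\int_0^2u^lg(u)\,du$.

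**Theorem 2.** *Assume* (A1)–(A3). *Suppose also that $K(u)=0$ for $u<0$, and that $f$ is $C^q$ and $m$ is $C^{2q}$ on $[0,\delta]$. Then, for each fixed $\alpha\ge0$,*

$$\operatorname{MSE}(\widetilde m(\alpha h))=\Big\{\frac{h^{2q}}{(2q)!}m^{(2q)}(0)\mu_{2q}(K^*_{(p)})+o_p(h^{2q})\Big\}^2+\frac{\sigma^2\mu_0((K^*_{(p)})^2)}{nhf(0)}+o_p\Big(\frac1{nh}\Big).$$

*The bias is the expression in braces plus $O_p(h^q(nh)^{-1/2})$.*

**Proof.** Now $M(t)=M(0)$ for all $t\ge0$. Hence $L(t,s)=K_{(p)}(s-t)$, and $b(t)$ is the constant $b=\mu_q(K_{(p)})$.

(i) Bias

For small $x,\eta\ge0$ and $u\in[0,1]$, the remainder of $m(x+\eta u)$ after its Taylor polynomial of degree $p$ at $x$ is $\eta^qR(x,\eta,u)$, where

$$R(x,\eta,u)=u^q\int_0^1\frac{(1-\theta)^p}{p!}\,m^{(q)}(x+\theta\eta u)\,d\theta .$$

Define

$$B(x,\eta)=e^T\Big\{\int_0^1z(u)z(u)^TK(u)f(x+\eta u)\,du\Big\}^{-1}\int_0^1z(u)K(u)R(x,\eta,u)f(x+\eta u)\,du .$$

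Since $f$ and $m^{(q)}$ are $C^q$ and $f(0)>0$, the function $B$ is jointly $C^q$ for small $x,\eta\ge0$. At $\eta=0$ the density cancels, and $B(x,0)=b\,m^{(q)}(x)/q!$.

Polynomial reproduction gives the exact formula

$$Dm(ht)=h^qe^TM_n(t)^{-1}\int z(s-t)K(s-t)R(ht,h,s-t)\,\nu_n(ds).$$

As $R$ is uniformly Lipschitz in $u$, the first equality in (2.1) applies to this integral and to $M_n(t)$. Therefore, uniformly in $t\in I$,

$$Dm(ht)=h^qB(ht,h)+O_p(h^qN^{-1/2}).\tag{2.5}$$

Apply $-D$ at $\alpha h$. By (2.2) the error term keeps its order. The functions $g_n=B(\cdot,h)$ satisfy the hypothesis of (2.3) with $\lambda=\partial_x^qB(0,0)=b\,m^{(2q)}(0)/q!$. So by (2.4) the bias is

$$-h^{2q}\Big(\frac b{q!}\Big)^2m^{(2q)}(0)+o_p(h^{2q})+O_p(h^qN^{-1/2}).\tag{2.6}$$

To identify the constant, let $\delta_0$ be the unit mass at zero. The signed measure $\rho=\delta_0-K_{(p)}$ has vanishing moments of orders $0,\dots,p$ and has $q$th moment $-b$. Moreover $\rho*\rho=\delta_0-K^*_{(p)}$. When $(u+v)^{2q}$ is integrated against $\rho(du)\rho(dv)$, only the term in $u^qv^q$ survives. Hence

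$$\mu_{2q}(K^*_{(p)})=-\binom{2q}{q}b^2,$$

and (2.6) is the stated bias.

(ii) Variance and MSE

Here $T_\alpha(s)=K^*_{(p)}(s-\alpha)$, so the variance is given by Theorem 1. Write (2.6) as $A+W$, with $W$ its last term. Since $2|AW|\le hA^2+W^2/h$ and $W^2/h=o_p(1/N)$, we have

$$(A+W)^2=A^2\{1+O(h)\}+o_p(1/N).$$

This is the required form. $\square$

## 3. Concluding Remarks

For $p=0$ and $p=1$, the moments found in the last proof are $-2b^2$ and $-6b^2$. These are exactly the values computed by Jo, who evaluates moments over the whole support although his definition stops at $1$. His constants thus belong to one-sided twicing. For that estimator the random term in (2.6) is $o_p(h^{2q})$ once $nh^{2q+1}\to\infty$, and the bias is then $O_p(h^2)$ for $p=0$ and $O_p(h^4)$ for $p=1$.

With a two-sided kernel, Theorem 1 replaces both (1.1) and the extension to $x=\alpha h$ in Jo's final section. For the uniform kernel, local linear twicing changes the leading bias at $0$ from $-h^2m''(0)/12$ to $-h^2m''(0)/72$, which improves the constant but not the order. Part (i) of the proof of Theorem 1 also shows that this term disappears if $\widehat r(0)$ is multiplied by $6/5$. Rescaling of this kind is the remedy proposed by Cavaliere et al. (2025).

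The randomness of the design enters only through (2.1). For a fixed design $x_i=F^{-1}(i/n)$, where $F$ is the distribution function of $f$, that relation holds with error $O(1/N)$. All the results therefore hold for such designs with nonrandom remainders. A right endpoint is handled by reflecting the design and the kernel.
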